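# GENERIC CHEBYSHEV SETS AND PROXIMAL MAPS BEYOND REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equip the closed convex sets and the proper, lower semicontinuous, convex functions on a Banach space with the Attouch–Wets topology. We show that every space with separable dual has equivalent norms, arbitrarily close to the given one, for which most sets are Chebyshev and approximatively compact, and most functions have all of their proximal problems well-posed. The usual norm of $c_0$ is such a norm. In $L_1[0,1]$, $C[0,1]$ and $c_0\oplus_1c_0$, by contrast, most sets are not even proximinal. We also show that every infinite dimensional separable reflexive space can be renormed so that the convex Chebyshev sets are of first category in the Mosco topology. This answers a question of Beer and Lucchetti.

## 1. Introduction

Let $\mathscr C(X)$ be the family of nonempty closed convex subsets of a real Banach space $X$. A set $A\in\mathscr C(X)$ is *proximinal* if each point of $X$ has a nearest point in $A$, and *Chebyshev* if each point has exactly one. By James's theorem [14], all members of $\mathscr C(X)$ are proximinal precisely when $X$ is reflexive. Is reflexivity still needed if we ask only that most members, in the sense of Baire category, be proximinal?

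Building on work of Klee [16], Beer and Lucchetti [3, Theorem 5.1] showed that in a reflexive space most convex sets are Chebyshev, when $\mathscr C(X)$ carries the Attouch–Wets topology $\tau_{aw}$. They left open whether this is true for the Mosco topology $\tau_M$, even for separable reflexive spaces.

Without reflexivity, the generic results known to us restrict the point being approximated. Reich and Zaslavski proved that the nearest point problem is well-posed for most pairs consisting of a set and a point [19]. They also proved that most bounded closed convex sets have nearest points to all points of a prescribed compact set [20]. Results about all points of the space concern individual sets. Borodin [5] constructed a nontrivial bounded convex Chebyshev set in each weakly compactly generated space, and Pyatyshev [18] constructed an approximatively compact convex body in $c_0$. In the other direction, Edelstein and Thompson [10] found a bounded convex body in $c_0$ in which no outside point has a nearest point.

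We prove that reflexivity is not needed. In $c_0$ and in each of its closed subspaces, most convex sets have a well-posed nearest point problem at *every* point. The same holds in every Banach space with separable dual after an arbitrarily small change of norm. With these norms, for most convex functions $\varphi$ all the functions $\varphi+\lambda\|x-\cdot\|^2$, with $x\in X$ and $\lambda>0$, are well-posed (Theorem 4.4). These conclusions follow from a flatness condition on the bidual ball, which a separable space can be renormed to satisfy exactly when its dual is separable (Theorem 3.1).

Some hypothesis is necessary, both on the norm and on the topology. In $L_1[0,1]$, in $C[0,1]$, and in the isomorphic copy $c_0\oplus_1c_0$ of $c_0$, most convex sets fail to be proximinal (Theorem 5.3). Finally, the question of Beer and Lucchetti has a negative answer, for suitable equivalent norms, in every infinite dimensional separable reflexive space (Theorem 6.2).

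## 2. Preliminaries

All spaces are real and nonzero. The closed unit balls of $X$, $X^*$ and $X^{**}$ are $U$, $U^*$ and $U^{**}$. We regard $X$ as a subspace of $X^{**}$, and write $f(a)$ for the pairing of $f\in X^*$ with $a\in X^{**}$. The support function of $A$ is $\sigma_A(f)=\sup_Af$, and $\tilde A$ is the weak\* closure of $A$ in $X^{**}$.

We write $\Gamma(X)$ for the proper, lower semicontinuous, convex functions, and $\varphi^*$ for the conjugate of $\varphi$. A minimization problem is *well-posed* if it has a solution to which every minimizing sequence converges. Suppose that the nearest point problem for $A$ is well-posed at every $x$. Then $A$ is Chebyshev and *approximatively compact* (minimizing sequences have convergent subsequences), and its metric projection is continuous.

Convergence in $\tau_{aw}$ is uniform convergence of distance functions on bounded sets. Functions are identified with their epigraphs. Both $\mathscr C(X)$ and $\Gamma(X)$ are then completely metrizable [3], and "most" means all outside a set of first category. The bounded sets $\mathscr C_B(X)$ are dense and open in $\mathscr C(X)$, and on them $\tau_{aw}$ is given by the Hausdorff distance $\operatorname{haus}$ [3, Lemmas 3.1 and 3.3]. We may therefore prove statements about most sets in $\mathscr C_B(X)$.

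Conjugation is a $\tau_{aw}$-homeomorphism onto its range [2]. By [3, Lemma 3.3], applied to functions and to their conjugates, both the functions with bounded domain and the Lipschitz functions are dense in $\Gamma(X)$. If a convex function is bounded on bounded sets, then $\tau_{aw}$-convergence of convex functions to it is uniform convergence on bounded sets [6].

Let $A\in\mathscr C_B(X)$ and $r=d(x,A)>0$. By separation, there is a norm one $f$ with $f(x)-\sigma_A(f)=r$. We call it a *normal* for $A$ at $x$. It is a subgradient of $d(\cdot,A)$ at $x$, and $f(a_n)\to\sigma_A(f)$ along every minimizing sequence $\langle a_n\rangle$. If $a$ is a weak\* cluster point of such a sequence and $b=(x-a)/r$, then
$$a\in\tilde A,\qquad f(a)=\sigma_A(f),\qquad b\in U^{**},\qquad f(b)=1.\tag{2.1}$$
If $a\in X$, then $a$ is a nearest point to $x$ in $A$.

For a finite dimensional subspace $E$ of $X$ and $b\in X^{**}$, we have
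$$d(b,E)=\sup\{g(b):g\in U^*,\ g|_E=0\}.\tag{2.2}$$
Applying this to increasing subspaces with dense union gives a standard fact.

**Lemma 2.1.** *Let $X$ be separable and let $b\in X^{**}\setminus X$. Then there is a weak\* null sequence $\langle g_i\rangle$ in $U^*$ with $\inf_ig_i(b)>0$.*

We shall twice use the Banach–Mazur game [15, §8.H]. Two players alternately choose nonempty open sets $\mathscr O_1\supset\mathscr O_1'\supset\mathscr O_2\supset\cdots$. If the second player can force their intersection to lie in a given set, then the complement of that set is of first category.

## 3. Flat points of the bidual ball

Let $\rho>0$. We call $b\in U^{**}$ *$\rho$-flat* if
$$\liminf_n\big(\|f_n\|-\rho\|f_n-f\|\big)\ge f(b)$$
whenever a sequence $\langle f_n\rangle$ converges weak\* to $f$ in $X^*$. We call $b$ *flat* if it is $\rho$-flat for some $\rho>0$. The norm has *property* (F) if every point of $U^{**}\setminus X$ is flat.

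This is a pointwise form of the Lipschitz weak\* Kadec–Klee property of Godefroy, Kalton and Lancien [13], which forces a separable space to embed in $c_0$. Here $\rho$ may depend on $b$, and nothing is required of the points of $X$. In particular, every reflexive space has (F).

**Example.** Every closed subspace $X$ of $c_0$ has (F). Indeed, let $f_n\to f$ weak\*, and take norm preserving extensions $h_n\in\ell_1$. Along any subsequence on which $h_n\to h$ weak\*,
$$\|f_n\|=\|h_n\|=\|h\|+\|h_n-h\|+o(1)\ge\|f\|+\|f_n-f\|+o(1).$$
Thus every point of $U^{**}$ is $1$-flat.

To obtain (F) in general we define a norm implicitly, in the manner of Figiel and Johnson [12].

**Theorem 3.1.** *Let $X$ be a separable Banach space. If $X^*$ is separable and $0<\kappa<1$, then there is a norm on $X$ between $(1-\kappa)\|\cdot\|$ and $\|\cdot\|$ with property* (F). *Conversely, if some equivalent norm has* (F), *then $X^*$ is separable.*

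*Proof.* Let $\langle z_n\rangle$ be dense in $U$, and let $F_1\subset F_2\subset\cdots$ be finite dimensional subspaces with dense union in $X^*$. Write $d_N$ for distance in a norm $N$. Put $N_0=\|\cdot\|$ on $X^*$, and
$$N_{j+1}(f)=\sup_n\big[\,|f(z_n)|+\kappa\,d_{N_j}(f,F_n)\big].$$
For a dual norm, the distance from $f$ to $F_n$ is the norm of the restriction of $f$ to the preannihilator of $F_n$. By induction, each $N_j$ is therefore weak\* lower semicontinuous. Induction also gives $N_j\le N_{j+1}\le(1+\kappa^{j+1})N_j$. The limit $N$ is thus an equivalent dual norm satisfying
$$N(f)=\sup_n\big[\,|f(z_n)|+\kappa\,d_N(f,F_n)\big].\tag{3.1}$$
In particular, $\|f\|\le N(f)\le\|f\|/(1-\kappa)$. We show that the predual norm has (F). Flatness will now refer to $N$.

Let $B$ be the new bidual ball, and put
$$B_n=B\cap F_n^\perp,\qquad D_n=[-z_n,z_n]+\kappa B_n.$$
By (3.1), $B$ is the weak\* closed convex hull of the sets $D_n$. We claim that each $b\in B$ has the form
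$$b=\lambda_0u+\sum_{n\ge1}\lambda_nd_n,\qquad u\in U^{**},\quad d_n\in D_n,\tag{3.2}$$
where $\lambda_0,\lambda_1,\dots$ are nonnegative with sum $1$.

Take a net of finite convex combinations $\sum\lambda_n^\alpha d_n^\alpha$, with $d_n^\alpha\in D_n$, converging weak\* to $b$. By compactness, we may assume that $\lambda_n^\alpha\to\lambda_n$ and $d_n^\alpha\to d_n$ weak\* for each $n\ge1$. If $f\in F_m$, then $f\le\|f\|$ on $D_n$ for all $n\ge m$. So, for $M\ge m$,
$$f\Big(b-\sum_{n=1}^M\lambda_nd_n\Big)\le\Big(1-\sum_{n=1}^M\lambda_n\Big)\|f\|.$$
Letting $M\to\infty$ and using the density of $\bigcup F_m$, we get (3.2).

Next come three observations. In each, $f_j\to f$ weak\*, and we may pass to subsequences when estimating the lower limit.

(i) *Every point of $U^{**}$ is $\kappa/2$-flat.* Fix $n$, and let $h_j\in F_n$ be $N$-nearest to $f_j-f$. We may assume that $h_j\to h$. Weak\* lower semicontinuity gives $N(h)\le\liminf N(f_j-f-h_j)$, whence
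$$N(f_j-f)\le2d_N(f_j-f,F_n)+o(1).$$
By (3.1),
$$\liminf_j\Big(N(f_j)-\frac\kappa2N(f_j-f)\Big)\ge f(z_n)-\kappa\,d_N(f,F_n).$$
The upper limit of the right side, as $n\to\infty$, is $\|f\|$.

(ii) *If $b\in B_n$ is $\rho$-flat and $|t|\le1$, then $tz_n+\kappa b$ is $\kappa\rho$-flat.* Let $h_j\in F_n$ be $N$-nearest to $f_j$, and assume that $h_j\to h$. Then $N(f_j)\ge tf_j(z_n)+\kappa N(f_j-h_j)$, while
$$\liminf_j\big(N(f_j-h_j)-\rho N(f_j-f)\big)\ge(f-h)(b)=f(b).$$

(iii) *If $b$ is $\rho$-flat, $b'\in B$ and $0<\lambda\le1$, then $\lambda b+(1-\lambda)b'$ is $\lambda\rho$-flat.* This follows from $\liminf N(f_j)\ge N(f)\ge f(b')$.

Suppose now that $b\in B$ is not flat, and write $d_n=t_nz_n+\kappa b_n$ in (3.2), with $|t_n|\le1$ and $b_n\in B_n$. By (i)–(iii), $\lambda_0=0$, and $b_n$ is not flat whenever $\lambda_n>0$. Hence the supremum $s$ of $d(b,X)$ over the nonflat points of $B$ satisfies $s\le\kappa s$. All nonflat points therefore lie in $X$, which is (F).

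For the converse, let the norm have (F). We may assume that $X$ is not reflexive. Let $S$ be the set of norm one functionals that do not attain their norm. Each $f\in S$ equals $1$ at some point of $U^{**}\setminus X$. Since that point is flat, every sequence in $U^*$ converging weak\* to $f$ converges in norm. As $S$ is weak\* separable and metrizable, it is norm separable.

Take $b\in U^{**}\setminus X$ and $\langle g_i\rangle$ as in Lemma 2.1, and put $c=\inf g_i(b)$. If $h\in X^*$ and $\|h\|<c/2$, then
$$\sup_{u\in U}\limsup_i\,(h+g_i)(u)=\|h\|<c-\|h\|\le\inf\{\|h+g\|:g\in\operatorname{conv}\{g_i\}\}.$$
Simons' inequality [21] says that the left side is at least the right side if all infinite convex combinations of the $h+g_i$ attain their norms. So one of them does not, and $h$ lies in the closed span of $S\cup\{g_i\}$. Thus $X^*$ is separable. □

## 4. Well-posedness at every point

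We first reduce well-posedness to existence. The argument adapts the proof of Fabian, Zajíček and Zizler [11] that rotund norms are residual; see [8] for related approximation theorems for convex bodies.

**Lemma 4.1.** *Let $X$ be a separable Banach space.*

(a) *For most $A\in\mathscr C(X)$, the nearest point problem is well-posed at each $x$ at which it has a solution.*

(b) *For most $\varphi\in\Gamma(X)$, each function $\varphi+\lambda\|x-\cdot\|^2$, with $x\in X$ and $\lambda>0$, that has a minimizer is well-posed.*

*Proof.* For a function $g$, put $\Delta g(u,v)=\frac12g(u)+\frac12g(v)-g(\frac{u+v}2)$. By Kadec's theorem [9, Chapter II], $X$ has an equivalent locally uniformly rotund norm. Its square $q$ has the property that $\Delta q(a,a_n)\to0$ implies $a_n\to a$.

(a) Let $\mathscr G_k$ consist of those $A\in\mathscr C_B(X)$ for which there are $\delta>0$ and a function $g$, Lipschitz on bounded sets, such that $g-\delta q$ is convex and
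$$\{g\le-\delta/k\}\subset A\subset\{g\le\delta/k\}.$$
Given $A_0\in\mathscr C_B(X)$ and $\varepsilon>0$, choose $\delta>0$ with $\delta q\le\varepsilon$ on $A_0$. Put $g=d(\cdot,A_0)+\delta q-\varepsilon$ and $A_1=\{g\le0\}$, so that $\operatorname{haus}(A_0,A_1)\le\varepsilon$. For small $\eta>0$, we have
$$\{g\le-\delta/k\}+\eta U\subset A_1,\qquad A_1+\eta U\subset\{g\le\delta/k\}.$$
By the Rådström cancellation principle [3, §3], every $A$ with $\operatorname{haus}(A,A_1)<\eta$ lies in $\mathscr G_k$. So $\mathscr G_k$ has dense interior.

Let $A\in\bigcap\mathscr G_k$, let $a\in A$ be nearest to $x\notin A$, and let $\langle a_n\rangle$ be minimizing. A normal $f$ at $x$ satisfies $f((a+a_n)/2)\to\sigma_A(f)$, so the distance from these midpoints to $X\setminus A$ tends to zero. With $g,\delta$ witnessing $A\in\mathscr G_k$, it follows that
$$\delta\limsup\Delta q(a,a_n)\le\limsup\Delta g(a,a_n)\le2\delta/k.$$
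As $k$ is arbitrary, $a_n\to a$.

(b) Now let $\mathscr G_k$ consist of those $\varphi$ with $|\varphi-g|\le\delta/k$ on $kU$, for some $\delta>0$ and some real valued $g$ with $g-\delta q$ convex. Its interior contains every sum of a Lipschitz convex function and a positive multiple of $q$, and so is dense.

Let $\varphi\in\bigcap\mathscr G_k$, let $a$ minimize $\varphi+\lambda\|x-\cdot\|^2$, and let $\langle a_n\rangle$ be minimizing. Then $\langle a_n\rangle$ is bounded and $\Delta\varphi(a,a_n)\to0$. Hence $\limsup\Delta q(a,a_n)\le2/k$ for all large $k$, and $a_n\to a$. □

To prove existence, we sort the possible failures into countably many classes. For $z\in X$ and $k\in\mathbb Z^+$, call $(f,a)\in X^*\times X^{**}$ a *$(z,k)$-pair* if
$$1/k\le\|f\|\le k,\qquad d(a,X)\ge1/k,$$
and there are $r\ge1/k$ and a $1/k$-flat point $b\in U^{**}$ with
$$f(b)=\|f\|,\qquad\|a+rb-z\|\le1/(2k^2).$$

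**Lemma 4.2.** *Let $X$ be separable, and fix $z$ and $k$. Let $\sigma:X^*\to\mathbb R$ be norm continuous, and let $\ell_i(f)=f(p_i)-\alpha_i$, where $p_i\in X$ and $\alpha_i\in\mathbb R$. Suppose that $\sigma(f)\le\sup_i\ell_i(f)<\infty$ for all $f$, the first inequality being strict for $f\ne0$. Put $\sigma_n=\max\{\sigma,\ell_1,\dots,\ell_n\}$. Then there do not exist $(z,k)$-pairs $(f_n,a_n)$ and numbers $\varepsilon_n\to0$ such that, for every $n$,*
$$\sigma_n(y)\ge\sigma_n(f_n)+(y-f_n)(a_n)-\varepsilon_n\qquad(\|y\|\le k+1).\tag{4.1}$$

*Proof.* Suppose that they exist, with associated $r_n$ and $b_n$. Let $n$ run through a subsequence along which $f_n\to f$ weak\*, $\|f_n\|\to\nu$ and $\|f_n-f\|\to t$. We have
$$\liminf_n\sigma_n(f_n)\ge\sup_i\ell_i(f)\ge\sup_n\sigma_n(f).$$
So (4.1) with $y=f$ gives $\liminf(f_n-f)(a_n)\ge0$.

Flatness gives $f(b_m)\le\nu-t/k$ for every $m$, and hence $\liminf(f_n-f)(b_n)\ge t/k$. If $t>0$, we obtain
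$$\frac t{k^2}\le\liminf\,(f_n-f)(a_n+r_nb_n-z)\le\frac t{2k^2},$$
which is absurd. Thus $f_n\to f$ in norm, and $f\ne0$.

Choose $i$ and $s\in(0,1)$ with $\ell_i>\sigma$ on $f+2sU^*$. For large $n$, we have $\sigma_n=\max\{\ell_1,\dots,\ell_n\}$ on $f_n+sU^*$. If $g\in U^*$ vanishes at $p_1,\dots,p_n$, then $\sigma_n(f_n+sg)=\sigma_n(f_n)$, and (4.1) yields $sg(a_n)\le\varepsilon_n$. By (2.2), $d(a_n,X)\le\varepsilon_n/s$. This contradicts $d(a_n,X)\ge1/k$. □

**Theorem 4.3.** *Let $X$ be a separable Banach space whose norm has* (F).

(a) *For most $A\in\langle\mathscr C(X),\tau_{aw}\rangle$, the nearest point problem is well-posed at every $x\in X$.*

(b) *For most $\varphi\in\langle\Gamma(X),\tau_{aw}\rangle$, the function $\varphi+\lambda\|x-\cdot\|^2$ is well-posed for every $x\in X$ and every $\lambda>0$.*

*Proof.* By Lemma 4.1, only existence is in question. Fix a countable dense set $Z\subset X$.

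(a) Let $\mathscr N(z,k)$ consist of those $A\in\mathscr C_B(X)$ that admit a $(z,k)$-pair $(f,a)$ with $a\in\tilde A$ and $f(a)=\sigma_A(f)$. If $x$ has no nearest point in $A$, then the points $a,b$ in (2.1) lie outside $X$, and $b$ is flat. Since $a+rb=x$, we have $A\in\mathscr N(z,k)$ for some $k$ and some $z\in Z$. It remains to show that each $\mathscr N(z,k)$ is nowhere dense.

Suppose that its closure contains the closed ball of radius $\delta$ about $A_0$. Let $\langle p_i\rangle$ be dense in $A_0+\delta U$, and put $\sigma=\sigma_{A_0}$ and $\ell_i(f)=f(p_i)$. Then $\sup_i\ell_i(f)=\sigma(f)+\delta\|f\|$, and $\sigma_n$ is the support function of
$$C_n=\overline{\operatorname{conv}}(A_0\cup\{p_1,\dots,p_n\}).$$
Choose $A_n\in\mathscr N(z,k)$ with $\operatorname{haus}(A_n,C_n)<1/n$. The corresponding pairs satisfy (4.1) with $\varepsilon_n=2(k+1)/n$, contrary to Lemma 4.2.

(b) Let $\mathscr N(z,k)$ now consist of those $\varphi$ that admit a $(z,k)$-pair $(f,a)$ with $a\in\partial\varphi^*(f)$. Suppose that $\Phi=\varphi+\lambda\|x-\cdot\|^2$ has no minimizer. By Fenchel duality, there is $f\in X^*$ with
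$$\inf\Phi=\inf(\varphi-f)+\inf(f+\lambda\|x-\cdot\|^2).$$
A minimizing sequence for $\Phi$ is bounded, and is minimizing for both problems on the right. Let $a$ be a weak\* cluster point. Then $a\notin X$, since $\Phi$ is weakly lower semicontinuous. The first problem gives $a\in\partial\varphi^*(f)$, and the second gives
$$f(x-a)\ge\lambda\|x-a\|^2+\|f\|^2/(4\lambda)\ge\|f\|\,\|x-a\|.$$
So $f\ne0$, and $b=(x-a)/\|x-a\|$ is a flat point with $f(b)=\|f\|$. Thus $\varphi\in\mathscr N(z,k)$ for some $k$ and some $z\in Z$.

Suppose that the closure of $\mathscr N(z,k)$ has nonempty interior. Then it contains every $\psi\in\Gamma(X)$ between $\varphi_0-\delta$ and $\varphi_0$, for some $\varphi_0$ with bounded domain and some $\delta>0$. Put $\sigma=\varphi_0^*$, a Lipschitz function, and let $\langle(p_i,\alpha_i)\rangle$ be dense in $\operatorname{epi}(\varphi_0-\delta)$. Then $\sup_i\ell_i=\sigma+\delta$.

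The closed convex hull of $\operatorname{epi}\varphi_0$ and the first $n$ of these points is the epigraph of a function $\psi_n$ with $\varphi_0-\delta\le\psi_n\le\varphi_0$ and $\psi_n^*=\sigma_n$. By the facts recalled in §2, there is $\varphi_n\in\mathscr N(z,k)$ with $|\varphi_n^*-\sigma_n|\le1/n$ on $(k+1)U^*$. This gives (4.1) with $\varepsilon_n=2/n$, again contrary to Lemma 4.2. □

Combining this with §3, we arrive at the main result.

**Theorem 4.4.** *Let $X$ be a Banach space with separable dual, and let $0<\kappa<1$. There is a norm between $(1-\kappa)\|\cdot\|$ and $\|\cdot\|$ for which both conclusions of Theorem 4.3 hold. In particular, for this norm most elements of $\langle\mathscr C(X),\tau_{aw}\rangle$ are approximatively compact Chebyshev sets with continuous metric projection. If $X$ is a closed subspace of $c_0$, the supremum norm has these properties.*

## 5. Spaces in which most convex sets are not proximinal

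Let $f\in X^*$, let $W\subset U^*$, and let $T\subset X$ be nonempty, bounded and convex. For a nonempty finite set $K\subset T$, call $t\in T$ *$K$-remote* if some $w\in W$ satisfies
$$(w-f)(t)=\sigma_T(w-f)\ge\sigma_K(w-f)+1.$$
We say that $X$ has *property* (R) if there is a norm open set $\Omega\subset X^*$ with two features. First, $\Omega$ contains a norm one functional that does not attain its norm. Second, for each norm one $f\in\Omega$ and each sequence $\langle b_j\rangle$ in $U$ with $f(b_j)\to1$, the sets $W$ and $T$ can be chosen so that

(R1) $\inf_{w\in W}w(b_j)\to1$ along a subsequence;

(R2) for every $K$, the convex hull of the $K$-remote points is dense in $T$.

**Lemma 5.1.** *The spaces $L_1[0,1]$ and $C[0,1]$ have* (R). *So does $Y\oplus_1c_0$ for every nonreflexive Banach space $Y$.*

*Proof.* For $L_1[0,1]$, let $\Omega=\{f:\operatorname{ess\,inf}|f|<1/2\}$. It contains $f(s)=s$, which does not attain its norm. Given $f$ and $\langle b_j\rangle$, put $E=\{|f|<1/2\}$, so that $\int_E|b_j|\to0$. Let $W$ consist of the functionals $f+h$ with $|h|\le\frac12\chi_E$; then (R1) holds. Let $T$ be the ball of radius $4$ in $L_1(E)$. By uniform integrability of $K$, each $t\in T$ of norm $4$ with support of sufficiently small measure is $K$-remote, as $h=\frac12\operatorname{sgn}t$ shows. The convex hull of these points is $T$.

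For $Y\oplus_1c_0$, let $\Omega$ consist of the functionals whose restrictions to $c_0$ have norm less than $1/2$. James's theorem, applied to $Y$, supplies one of norm one that does not attain its norm. The $c_0$ components of the $b_j$ tend to zero, so $W=\{f+\frac12e_n^*:n\ge1\}$ satisfies (R1). Let $T$ consist of the finitely supported vectors of norm at most $2$ in $c_0$. For $t\in T$, the points $t+2e_n$ are eventually $K$-remote, and their averages tend to $t$.

For $C[0,1]$, let $\Omega$ consist of the measures $f$ whose positive part $f^+$ is not purely atomic. This open set contains the measure with density $\operatorname{sgn}(s-\frac12)$, which does not attain its norm. Given $f$ and $\langle b_j\rangle$, we have $\int(1-b_j)\,df^+\to0$. By Egorov's theorem, a subsequence tends to $1$ uniformly on an uncountable set. In this set choose distinct points $s_n$ that are not atoms of $f$ and that converge to a point $\omega$ different from all of them. Put
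$$W=\{\delta_{s_n}:n\ge1\},\qquad T=\{t\in U:f(t)=0,\ t=0\text{ near }\omega\}.$$

Take disjoint relatively open intervals $I_n\ni s_n$ whose closures miss $\omega$. There is $e_n\in T$ supported in $I_n$ with $e_n(s_n)=1$. This is clear if $|f|(I_n)=0$. Otherwise, take $u\in U$ compactly supported in $I_n\setminus\{s_n\}$ with $f(u)\ne0$, and subtract a multiple of $u$ from a sufficiently narrow bump at $s_n$. For $t\in T$, the points $t+e_n$ are eventually $K$-remote, and their averages tend to $t$. □

As in the proof of James's theorem, we shall exclude a minimizer by forcing a weak\* null sequence to stay bounded away from zero on it. Fix $c>0$ and a weak\* null sequence $\langle g_i\rangle$ in $U^*$. Call an open set $\mathscr O\subset\mathscr C_B(X)$ *critical at $x\in X$* if there are $A\in\mathscr C_B(X)$, positive numbers $\gamma,r$, a norm one $f\in\Omega$, and $b\in U^{**}$ such that

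(i) $\mathscr O$ contains the closed ball of radius $\gamma$ about $A$, and $d(x-rb,\tilde A)<\gamma$;

(ii) $f(b)=1$ and $\sigma_A(f)<f(x)-r$;

(iii) $\inf_ig_i(x-rb)>c$.

**Lemma 5.2.** *Let $X$ be separable with* (R), *let $\mathscr O$ be critical at $x$, and let $n\in\mathbb Z^+$ and $\varepsilon>0$. Then there are a nonempty open set $\mathscr O'\subset\mathscr O$ and $\eta>0$ with the following property. Every nonempty open set $\mathscr O''\subset\mathscr O'$ is critical at some point $x'$ such that $\|x'-x\|<\varepsilon$ and*
$$g_n(a)>c\quad\text{whenever }a\in A'\in\mathscr O'\text{ and }\|x'-a\|\le d(x',A')+\eta.\tag{5.1}$$

*Proof.* Put $\tau=f(x)-r-\sigma_A(f)>0$. Choose $\beta>0$ with $d(x-rb,\tilde A)<\gamma-\beta$ and $\inf_ig_i(x-rb)>c+4\beta$. There are points $b_j\in U$ with
$$f(b_j)\to1,\qquad d(x-rb_j,A)<\gamma-\beta,\qquad g_i(x-rb_j)>c+4\beta\quad(i\le j).\tag{5.2}$$
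To see this, write $x=a+rb+e$ with $a\in\tilde A$ and $\|e\|<\gamma-\beta$. Approximate $(a,b,e)$ weak\* by a net in $A\times U\times\|e\|U$. The corresponding sums converge weakly to $x$, and Mazur's theorem, applied to tails of the net, gives (5.2).

Take $W$ and $T$ from (R). Since (5.2) persists for subsequences, we may assume that (R1) holds for the whole sequence. Let $K_1\subset K_2\subset\cdots$ be nonempty finite subsets of $T$ with dense union. Choose $R\ge1$ with $T\subset RU$, and put $M=\gamma+\sup_{a\in A}\|a\|$. Fix $\theta\in(0,1)$ and $s>0$ with
$$8\theta M<\beta,\qquad4sR<\min\{\varepsilon,\beta,r\}.$$
Put $L=\|x\|+2sR+M$. Then fix $\eta>0$ so small that
$$\eta<\min\{\beta,r/8\},\qquad\frac{4\eta}\tau\le\theta,\qquad5\eta+\frac{8\eta L}\tau\le s\theta,\qquad f+\frac{8\eta}{s\theta}U^*\subset\Omega.$$
Discarding finitely many $b_j$, we arrange that
$$2r(1-w(b_j))<\eta\qquad\text{for all }j\text{ and all }w\in W\cup\{f\}.$$

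*Construction of $\mathscr O'$.* For $v\in D=s(T+\theta U)$, put $r(v)=r+f(v)$, so that $r/2<r(v)<2r$. Define
$$p(j,v)=x+v-r(v)b_j\qquad\big(v\in s(K_j+\theta U)\big).$$
This point is within $\beta$ of $x-rb_j$. Consequently,
$$d(p(j,v),A)<\gamma,\qquad g_i(p(j,v))>c+3\beta\quad(i\le j).$$
Also $f(p(j,v))\le f(x)-r+\eta$. The closed convex hull $A_1$ of $A$ and all these points belongs to $\mathscr O$. Let
$$\mathscr O'=\{A'\in\mathscr O:\operatorname{haus}(A',A_1)<\eta\}.$$
For $v\in D$, density of $\bigcup K_j$ gives $d(x+v,A_1)\le r(v)$, and the bound on $f$ gives $d(x+v,A_1)\ge r(v)-\eta$. Hence
$$r(v)-2\eta\le d(x+v,A')\le r(v)+\eta\qquad(v\in D,\ A'\in\mathscr O').\tag{5.3}$$

*Claim.* Let $t$ be $K_m$-remote, let $a\in A'\in\mathscr O'$, and suppose that $\|x+st-a\|\le d(x+st,A')+\eta$. Then $g_i(a)>c+\beta$ for all $i\le m$.

The point $a$ is within $\eta$ of a finite convex combination
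$$q=\lambda_0a_0+\sum_{k\ge1}\lambda_kp(j_k,v_k),\qquad a_0\in A.$$
Put $v=st$ and $e=x+v-q$. Then
$$r(v)-\eta+\lambda_0\tau\le f(e)\le\|e\|\le r(v)+3\eta.$$
Thus $\lambda_0\le4\eta/\tau\le\theta$. Moreover $y(e)\le4\eta$, where $y=w-f$ and $w$ witnesses the remoteness of $t$. Now
$$e=\lambda_0(x+v-a_0)+\sum_{k\ge1}\lambda_k(v-v_k)+\sum_{k\ge1}\lambda_kr(v_k)b_{j_k}.$$
We have $y(v-v_k)\ge-2s\theta$ for every $k$, and $y(v-v_k)\ge s-2s\theta$ if $j_k\le m$. Writing $\mu=\sum_{j_k\le m}\lambda_k$, we get
$$4\eta\ge y(e)\ge-2\lambda_0L+s\mu-2s\theta-\eta,$$
so that $\mu\le3\theta$. The points with $j_k>m$ therefore carry weight at least $1-4\theta$. For $i\le m$, this gives $g_i(q)\ge c+3\beta-8\theta M>c+2\beta$. The claim follows, since $\eta<\beta$.

*Choice of $x'$.* Fix $A'\in\mathscr O''$ and let $0<\xi<\eta$. The function
$$h(t)=d(x+st,A')-r(st)$$
is bounded, continuous and convex on $T$. By (R2), there is a $K_n$-remote $t$ with $h(t)>\sup_Th-\xi$. Put $x'=x+st$ and $r'=d(x',A')\ge r/4$. Then $\|x'-x\|<\varepsilon$, and the claim gives (5.1). We show that $\mathscr O''$ is critical at $x'$ if $\xi$ is small enough.

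For each $m$, choose a convex combination $\sum\mu_kt_k$ of $K_m$-remote points within $\xi/s$ of $t$. Choose $a_k\in A'$ with $\|x+st_k-a_k\|\le d(x+st_k,A')+\xi$, and put $u_m=\sum\mu_ka_k$. By the claim, $g_i(u_m)>c+\beta$ for $i\le m$. Also
$$\|x'-u_m\|\le2\xi+\sum\mu_k\big(r(st_k)+h(t_k)\big)\le r'+4\xi.$$
A weak\* cluster point $a'\in\widetilde{A'}$ of $\langle u_m\rangle$ thus satisfies
$$\|x'-a'\|\le r'+4\xi,\qquad\inf_ig_i(a')\ge c+\beta.$$

Let $f'$ be a normal for $A'$ at $x'$. The subgradient inequality and (5.3) give $(f'-f)(u)\le3\eta$ for $u\in s\theta U$. Hence $\|f'-f\|\le3\eta/(s\theta)$.

The point $b'=(x'-a')/(r'+4\xi)$ lies in $U^{**}$, and $f'(b')\ge r'/(r'+4\xi)$. By the Bishop–Phelps–Bollobás theorem [4], applied in $X^*$, there are norm one $f''\in X^*$ and $b''\in X^{**}$ with $f''(b'')=1$, such that $\|f''-f'\|$ and $\|b''-b'\|$ tend to zero as $\xi\to0$. Put
$$r''=f''(x')-\sigma_{A'}(f'')-\xi.$$
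Since $x'$ remains bounded, $r''-r'\to0$ and $\|x'-r''b''-a'\|\to0$. Fix a closed ball about $A'$ contained in $\mathscr O''$, of radius $\gamma''$. For small $\xi$ we have $f''\in\Omega$, and $A',\gamma'',r'',f'',b''$ satisfy (i)–(iii) at $x'$. □

**Theorem 5.3.** *Let $X$ be a separable Banach space with* (R). *Then the proximinal sets are of first category in $\langle\mathscr C(X),\tau_{aw}\rangle$. This applies to $L_1[0,1]$, to $C[0,1]$, and to $Y\oplus_1c_0$ whenever $Y$ is separable and nonreflexive.*

*Proof.* We describe a strategy for the second player in $\mathscr C_B(X)$. The first move $\mathscr O_1$ contains a closed ball with center $A$ and radius $\gamma$. Choose a norm one $f\in\Omega$ that does not attain its norm, and $b\in U^{**}$ with $f(b)=1$. Since $b\notin X$, Lemma 2.1 gives $\alpha>0$ and a weak\* null sequence $\langle g_i\rangle$ in $U^*$ with $g_i(b)\le-\alpha$ for all $i$.

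Put $r=\gamma/4$ and $c=r\alpha/2$. Choose $x_1$ with $d(x_1,A)<3r$ and $f(x_1)>\sigma_A(f)+r$. After finitely many $g_i$ are discarded, $\mathscr O_1$ is critical at $x_1$. Put $\varepsilon_1=1$.

If $\mathscr O_n$ is critical at $x_n$, apply Lemma 5.2 with $n$ and $\varepsilon_n$ to obtain $\mathscr O_n'$ and $\eta_n$. Play $\mathscr O_n'$, and put $\varepsilon_{n+1}=\min\{\varepsilon_n/2,\eta_n/4\}$. The reply $\mathscr O_{n+1}$ is critical at a point $x_{n+1}$ supplied by the lemma.

The points $x_n$ converge to some $x$, with $\|x-x_{n+1}\|\le\eta_n/2$. Suppose that a set $A'\in\bigcap\mathscr O_n'$ contains a nearest point $a$ to $x$. Then $\|x_{n+1}-a\|\le d(x_{n+1},A')+\eta_n$, and (5.1) gives $g_n(a)>c$ for every $n$. This is impossible, because $\langle g_n\rangle$ is weak\* null. □

## 6. Chebyshev sets and the Mosco topology

In this section $X$ is infinite dimensional, separable and reflexive, and $\mathscr C(X)$ carries $\tau_M$. This topology is separable and completely metrizable [1]. A sequence $\langle A_k\rangle$ converges to $A$ when two conditions hold: each point of $A$ is a norm limit of points $a_k\in A_k$, and $A$ contains every weak limit of points chosen from a subsequence of the sets. Polytopes are dense.

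If $A_k\to A$ and $f_k\to f$ in norm, then $\sigma_A(f)\le\liminf\sigma_{A_k}(f_k)$. By Mosco's theorem [17], for each $f$ one can choose $f_k\to f$ in norm with $\sigma_{A_k}(f_k)\to\sigma_A(f)$.

We let the unit ball vary together with the set. Fix $\varepsilon>0$, and let $\mathscr B$ be the closed subspace of $\mathscr C(X)$ formed by the symmetric sets between $U$ and $(1+\varepsilon)U$. Call $(a,b,v,f)\in X^3\times X^*$ a *common edge* of $(A,B)\in\mathscr C(X)\times\mathscr B$ if
$$a,\ a+v\in A,\quad b,\ b-v\in B,\quad f(v)=0,\quad f(a)=\sigma_A(f),\quad f(b)=\sigma_B(f)=1,\tag{6.1}$$
$$0<\|v\|<1,\qquad\|f\|<1,\qquad\|b\|<1+\varepsilon,\qquad\|b-v\|<1+\varepsilon.\tag{6.2}$$
Then $a$ and $a+v$ are distinct nearest points to $a+b$ in $A$, for the norm with unit ball $B$. Note that (6.1) is preserved under limits, while (6.2) is an open condition.

The next lemma repairs an error of size $\eta^2$ by moving points and functionals a distance of order $\eta$, as in the Brøndsted–Rockafellar theorem [7]. We move along weakly null directions, so that the sets change arbitrarily little in $\tau_M$.

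**Lemma 6.1.** *Let $V$ be a norm neighborhood of a common edge $(a,b,v,f)$ of $(A,B)$. Then the pairs having a common edge in $V$ are dense in some neighborhood of $(A,B)$.*

*Proof.* We may assume that (6.2) holds throughout $V$. Let $(A_k,B_k)\to(A,B)$. It suffices to show that, for all large $k$, the pair $(A_k,B_k)$ is a limit of pairs with a common edge in $V$.

Choose $a_k\to a$ and $v_k\to v$ with $a_k,\ a_k+v_k\in A_k$. Choose $c_k,c_k'\in B_k$ tending to $b$ and $b-v$. Put
$$d_k=c_k-v_k-c_k',\qquad\theta_k=\|d_k\|^{1/2},\qquad b_k=(1-\theta_k)c_k.$$
Then $b_k\to b$. For large $k$ we have $\theta_k+\|v_k\|\le1$, so that $b_k\in B_k$ and
$$b_k-v_k=(1-\theta_k)c_k'+(1-\theta_k)d_k-\theta_kv_k\in(1-\theta_k)B_k+\theta_kU\subset B_k.$$

Choose $f_k\to f$ with $\sigma_{A_k}(f_k)\to\sigma_A(f)$. The functions $\sigma_{B_k}$ are equi-Lipschitz, so Mosco's theorem also gives $\sigma_{B_k}(f_k)\to1$. After rescaling $f_k$, we may assume that $\sigma_{B_k}(f_k)=1$. There are positive numbers $\eta_k\to0$ such that, for large $k$,
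$$\max\{\sigma_{A_k}(f_k)-f_k(a_k),\ 1-f_k(b_k),\ |f_k(v_k)|\}\le\eta_k^2.$$

Let $\langle e_n\rangle$ be a weakly null sequence of unit vectors. Pass to a subsequence along which norming functionals converge weakly, and subtract their limit. This gives a weakly null sequence $\langle e_n^*\rangle$ in $2U^*$ with $e_n^*(e_n)\to1$.

Fix a large $k$, and put
$$f^n=f_k+\eta_ke_n^*,\qquad\alpha=\sigma_{A_k}(f_k)+\eta_k^2.$$
Since $f^n(e_n)\to\eta_k$, for large $n$ we can add multiples of $e_n$ to $a_k,b_k,v_k$ to obtain points $a^n,b^n,v^n$ with
$$f^n(a^n)=\alpha,\qquad f^n(b^n)=1,\qquad f^n(v^n)=0.$$
As $n\to\infty$, the three coefficients converge to numbers of absolute value at most $2\eta_k$. So, if $k$ is large enough, $(a^n,b^n,v^n,f^n)\in V$ for all large $n$. It is then a common edge of
$$A^n=\overline{\operatorname{conv}}\big(\{z\in A_k:f^n(z)\le\alpha\}\cup\{a^n,a^n+v^n\}\big),$$
$$B^n=\overline{\operatorname{conv}}\big(\{z\in B_k:|f^n(z)|\le1\}\cup\{\pm b^n,\pm(b^n-v^n)\}\big),$$
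where $B^n\in\mathscr B$ by (6.2).

Each $z\in A_k$ eventually lies in $A^n$. Each $z\in B_k$ is the limit of the points $z/\max\{1,|f^n(z)|\}\in B^n$. For some constant $C$, we also have
$$A^n\subset A_k+[-C,C]e_n,\qquad B^n\subset B_k+[-C,C]e_n,$$
so weak limits of points of these sets lie in $A_k$ and $B_k$, respectively. Thus $(A^n,B^n)\to(A_k,B_k)$. □

**Theorem 6.2.** *Let $X$ be an infinite dimensional separable reflexive Banach space, and let $\varepsilon>0$. Then there is a norm between $(1+\varepsilon)^{-1}\|\cdot\|$ and $\|\cdot\|$ for which the Chebyshev sets are of first category in $\langle\mathscr C(X),\tau_M\rangle$.*

*Proof.* Choose $b$ and $f$ with $\|b\|=1+\varepsilon/2$ and $f(b)=\|f\|\,\|b\|=1$. Take a small nonzero $v\in\ker f$. Then $(0,b,v,f)$ is a common edge of the segment $[0,v]$ and the ball $\operatorname{conv}((1+\varepsilon/2)U\cup\{\pm(b-v)\})$. By Lemma 6.1, the balls that have a common edge with some set are dense in a nonempty open set $\mathscr U\subset\mathscr B$.

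Let $B$ be such a ball, with common edge $(a,b,v,f)$. Let $P$ be a polytope, and let $p$ maximize $f$ on $P$. For $0<t\le1$, the pair $(P+[0,tv],B)$ has the common edge $(p,b,tv,f)$. Hence the pairs with a common edge are dense in $\mathscr C(X)\times\mathscr U$.

We now play the Banach–Mazur game in this product, with a compatible metric fixed. Let $V_0$ be the open set defined by (6.2). Suppose that the move $\mathscr O_n$ contains a pair with a common edge in an open set $V_{n-1}$, as is true for $n=1$. Choose an open neighborhood $V_n$ of this edge, of diameter less than $1/n$, with $\overline{V_n}\subset V_{n-1}$. By Lemma 6.1, the second player can choose $\mathscr O_n'\subset\mathscr O_n$, of diameter less than $1/n$, in which the pairs with a common edge in $V_n$ are dense. The construction can therefore continue.

If $(A,B)\in\bigcap\mathscr O_n'$, then the chosen pairs converge to $(A,B)$, and their edges converge to a point of $V_0$. This point is a common edge of $(A,B)$. So most pairs in $\mathscr C(X)\times\mathscr U$ have a common edge. By the Kuratowski–Ulam theorem [15, §8.K], there is $B\in\mathscr U$ that has a common edge with most $A\in\mathscr C(X)$. The norm with unit ball $B$ is as required. □

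Theorem 3.1 shows that, among separable spaces, the method of §4 reaches exactly those with separable dual. We do not know whether a separable space with nonseparable dual can satisfy conclusion (a) of Theorem 4.3 for some other reason. In particular, the results above do not decide the case of $\ell_1$.
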